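# How many explicit bits replace an implicit channel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Grover and Sahai added a rate-limited external channel to Witsenhausen's counterexample. They showed that binning-based strategies are approximately optimal for infinitely long vectors and, at each fixed rate, for scalars. We ask how much of this survives when the implicit channel is weak. In our model the first input reaches the second controller's sensor with a gain $\beta\in[0,1]$, the state has dimension $m$, and the external channel carries one of $M\ge2$ messages for the whole vector. Constant factors may depend on $m$ and $M$, but not on $\beta$, the control weight or the state variance.

Lattice binning, with any labels and any decoder and complemented by affine inputs, stays within a constant factor of optimal if and only if $M>m$. Yet two bits suffice in every dimension: with $M=4$, a multiscale quantizer attains within a constant factor of the cost of the ordinary counterexample for every $\beta$, including $\beta=0$. For $m\ge3$, no strategy with three messages does so.

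We determine the optimal cost within a constant factor for every $M\ge3$. For $M=2$ our bounds match in an explicit range of parameters, and differ by at most a logarithmic factor outside it.

## I. Introduction

In Witsenhausen's counterexample [1], the first controller helps the second in two ways. It simplifies the state that has to be estimated, and it shapes the signal that arrives at the sensor. Grover and Sahai [2] call these the *implicit message* and the *implicit channel*. Quantizing the state does both at once. Complemented by linear strategies, it is within a constant factor of optimal in every dimension [3].

What if the controllers can also talk directly? Martins [4] showed that nonlinear strategies can remain useful. Guided by a semi-deterministic model, Grover and Sahai proposed *binning*: quantize the state, color the quantization points, and send the color. They obtained approximate optimality for infinitely long vectors, and for scalars at each fixed rate.

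These results assume that the sensor sees the full effect of the first input. But the sensor may be read while that effect is still propagating, so that only a fraction $\beta$ of the input is visible. The implicit message is then intact while the implicit channel is weakened. Is binning still approximately optimal? And how many explicit bits make up for the loss?

Let the state have dimension $m$ and variance $\sigma^2$ per coordinate, let $k^2\le1$ be the weight on the first input, and let the external channel carry one of $M$ messages. Put $r=\sqrt{\ln(e/k)}$. For $\sigma\ge r$, the ordinary counterexample has cost of order $k^2r^2$. The table shows our results in units of $k^2r^2$, up to factors depending on $m$ and $M$, in the range $r/\beta\le\min\{\sigma,k^{-1/(2M)}\}$.

| Messages | Best strategy | Best lattice binning |
|---|---|---|
| $M=2\le m$ | $\beta^{-2/3}$ | $\beta^{-2}$ |
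| $M=3\le m$ | $\ln(e/\beta)$ | $\beta^{-2}$ |
| $4\le M\le m$ | $1$ | $\beta^{-2}$ |
| $M>m$ | $1$ | $1$ |

The closest earlier work on the underlying geometry is that of Dunkelman *et al.* [5]; see also [6]. Under regularity assumptions, they show that rounding a vector consistently under bounded perturbations, with uniformly bounded cells, takes exactly $m+1$ messages. They also note that two messages suffice if the cells may be an infinite sequence of nested boxes. Our threshold for binning is a mean-square counterpart of theirs.

A quadratic cost neither forbids large cells nor makes them free, so the question becomes how rare they can be. The Hex theorem [7] and its quantitative extensions [8], [9] show that for $M\le m$, any $M$-coloring of a grid of side $n$ has a monochromatic component occupying a fraction at least of order $n^{1-M}$. For $M\le4$ we construct a coloring in which components wider than $n$ occupy a fraction $O(n^{1-M})$, at all scales simultaneously. The second moment first becomes finite at $M=4$, whatever the dimension. Nested constructions with power-law tails also appear, for a different coloring problem, in [10].

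In Section III, we identify what the semi-deterministic model misses and develop the tools for our lower bounds. Section IV treats lattice binning. Section V bounds the optimal cost for all parameters, including $\beta=0$. We conclude in Section VI.

## II. Notation and problem statement

The initial state $X_0\sim\mathcal N(0,\sigma^2\mathbb I_m)$ and the noise $Z\sim\mathcal N(0,\mathbb I_m)$ are independent. A strategy consists of measurable maps $u,w,g$. The first controller applies $U_1=u(X_0)$ and sends $W=w(X_0)\in\{0,\dots,M-1\}$. Then

$$X_1=X_0+U_1,\qquad Y=X_0+\beta U_1+Z,\qquad U_2=g(W,Y).$$

With $|\cdot|$ denoting the Euclidean norm, the cost is

$$J=\tfrac1m(k^2P+\mathcal E),\qquad P=\mathbb E|U_1|^2,\qquad \mathcal E=\mathbb E|X_1-U_2|^2 .$$

Its infimum is $J_{\rm opt}$. The problem of [2] is the case $\beta=1$, with $M=2^{mR_{ex}}$.

Throughout, $0\le\beta\le1$, $0<k\le1$ and $r=\sqrt{\ln(e/k)}$, so that $r\ge1$ and $kr\le1$. Negative powers of zero are infinite. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $m$ and $M$, and $A\asymp B$ if both directions hold.

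For a given strategy, define

$$f(x)=x+u(x),\qquad s(x)=x+\beta u(x),\qquad \epsilon(x)^2=\mathbb E|f(x)-g(w(x),s(x)+Z)|^2 .$$

Thus $\mathcal E=\mathbb E\,\epsilon(X_0)^2$.

Two estimates will be used repeatedly. Let $\Xi$ be uniform on $[0,\sigma]^m$. The density of $X_0$ is $\gtrsim\sigma^{-m}$ on $[0,3\sigma]^m$, so

$$\mathbb E\,\psi(\Xi+a)\lesssim\mathbb E\,\psi(X_0)\qquad\text{for all }\psi\ge0,\ a\in[0,2\sigma]^m. \tag{1}$$

Next, let $\mathcal G=\{\|Z\|_\infty<5r\}$. Since $\Pr(\mathcal G^c)\le2me^{-25r^2/2}\le2mk^{12}$, Cauchy–Schwarz gives

$$\mathbb E\big[(rk^{-2}+|Z|)^2\,\mathbf 1_{\mathcal G^c}\big]\lesssim k^2r^2. \tag{2}$$

## III. The semi-deterministic model with a weak implicit channel

### A. What does the model predict?

In the semi-deterministic model of [2], addition has no carries. Even for $\beta=0$, the bits of $X_0$ above the noise level reach the second controller intact. The first controller can clear the remaining bits with an input at the noise level. The model therefore predicts a cost of at most order $k^2$ with no external channel at all.

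Over the reals, we will see that for $\beta=0$, $m\ge2$ and large $\sigma$, the cost is at least of order $k$ even with one external bit.

### B. What does it miss?

Carries occur at the boundaries between quantization cells. When $\beta=1$, quantization pulls the signals on the two sides of a boundary apart. When $\beta$ is small, the message has to tell them apart. The following form of Le Cam's two-point argument [11] makes this precise.

**Lemma 1.** *If $w(x)=w(x')$, then*

$$|f(x)-f(x')|\le(\epsilon(x)+\epsilon(x'))\,e^{|s(x)-s(x')|^2/8}.$$

*Proof.* Let $\phi$ be the density of $Z$, and let $w$ be the common message. Integrate

$$|f(x)-f(x')|\le|f(x)-g(w,y)|+|f(x')-g(w,y)|$$

against $\sqrt{\phi(y-s(x))\phi(y-s(x'))}\,dy$, which has total mass $e^{-|s(x)-s(x')|^2/8}$. By Cauchy–Schwarz, the terms on the right contribute at most $\epsilon(x)$ and $\epsilon(x')$. ∎

**Lemma 2.** *For every $M\ge1$, $J_{\rm opt}\gtrsim k^2\min\{\sigma,r\}^2$.*

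*Proof.* Put $d=\min\{\sigma,r\}/(M+1)$, and let $e_1$ be the first coordinate vector. Two of the points $\Xi+jde_1$, $0\le j\le M$, share a message. Call them $x,x'$.

If both inputs have norm below $d/4$, then $|f(x)-f(x')|\ge d/2$ and $|s(x)-s(x')|\le r$. Lemma 1 then gives $\epsilon(x)+\epsilon(x')\ge\frac d2e^{-r^2/8}\ge kd/4$. So in every case one of the $M+1$ points has $k^2|u|^2+\epsilon^2\ge k^2d^2/64$. Sum over the points and apply (1). ∎

Now let $2\le M\le m$. For an integer $n\ge1$ and a spacing $\rho>0$ with $n\rho\le\sigma$, put

$$\Gamma=\Xi+\rho\big(\{0,\dots,n\}^M\times\{0\}^{m-M}\big),\qquad K=e^{M\rho^2}.$$

Two points of $\Gamma$ are *neighbors* if they differ by at most $\rho$ in each coordinate. Call $x$ *quiet* if $\beta|u(x)|\le\rho$. Quiet neighbors satisfy $|s(x)-s(x')|\le(\sqrt M+2)\rho$, and $(\sqrt M+2)^2\le8M$. Hence quiet neighbors that share a message satisfy

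$$|f(x)-f(x')|\le K(\epsilon(x)+\epsilon(x')). \tag{3}$$

**Lemma 3.** *Let $2\le M\le m$ and $n\rho\le\sigma$. For every value of $\Xi$,*

$$1\le\sum_{x\in\Gamma}\Big[\mathbf 1\{\beta|u(x)|>\rho\}+\frac{16K}{n\rho}\,\epsilon(x)+\frac2n\,\mathbf 1\{|u(x)|\ge n\rho/8\}\Big]. \tag{4}$$

*Proof.* We use the Hex theorem [7]: every $M$-coloring of $\{0,\dots,n\}^M$ has a monochromatic path joining two opposite faces, in which consecutive points differ by at most one in each coordinate.

We may assume that all points of $\Gamma$ are quiet and that $2K\sum_\Gamma\epsilon<n\rho/8$, since otherwise (4) is immediate. Color $\Gamma$ by $w$ and take a simple monochromatic path crossing it, say in coordinate $l$. By (3), the $l$th coordinate of $f$ stays within $n\rho/8$ of its initial value $a$ along the path.

The $l$th coordinate of $x$ takes all $n+1$ possible values along the path. At most $\lceil n/2\rceil$ of these are at distance less than $n\rho/4$ from $a$. So more than $n/2$ points of the path have $|u|\ge n\rho/8$. ∎

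## IV. Lattice binning

Let $J_{\rm lat}$ be the infimum of the cost over strategies whose input is either affine or of the form $u(x)=\alpha(Q(x)-x)$. Here $\alpha$ is any real number, and $Q$ is a nearest-point quantizer for any translate of any lattice. The maps $w$ and $g$ are unrestricted. Binning corresponds to $\alpha=1$.

**Theorem 1.** *Let $M\ge2$ and $\sigma\ge r$. If $M>m$, then $J_{\rm lat}\asymp J_{\rm opt}\asymp k^2r^2$. If $M\le m$, then*

$$k^2\min\{\sigma,\ r/\beta,\ k^{-1/(2M)}\}^2\ \lesssim\ J_{\rm lat}\ \lesssim\ k^2\min\{\sigma,\ r/\beta,\ 1/k\}^2 .$$

*Proof.*

*Lower bound.* For $M>m$, use Lemma 2. Let $M\le m$. Both kinds of input satisfy

$$|u(a)|\le|u(x+a)|+|u(x')|+|u(x+x')|.$$

For a quantizer, this holds because $Q(x+a)+Q(x')-Q(x+x')$ is a quantization point. Take $x,x'$ to be independent copies of $\Xi$. By (1), the peak input $\Delta=\sup_{a\in[0,2\sigma]^m}|u(a)|$ satisfies $\Delta^2\lesssim P$.

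Let $L=\min\{\sigma,r/\beta,k^{-1/(2M)}\}\ge1$. If $\Delta\ge L/(18M)$, the input cost proves the claim. Otherwise choose

$$\rho=\tfrac12+\beta\Delta,\qquad n=\lfloor8\Delta/\rho\rfloor+1.$$

Then $n\rho\le9\Delta+\frac12\le\sigma$ and $n\lesssim L$. Since $\beta\Delta\le r/(18M)$, we also have $K^2\lesssim1/k$. Both indicators in (4) vanish on $\Gamma$. Taking expectations gives $1\lesssim n^{M-1}K\sqrt{\mathcal E}/\rho$, so

$$\mathcal E\gtrsim kL^{2-2M}\ge k^2L^2 .$$

*Upper bound.*

**Zero-forcing and zero-input.** The choice $U_1=-X_0$, $U_2=0$ costs $k^2\sigma^2$. The choice $U_1=0$, $U_2=Y$ costs $1$.

**Coarse quantization.** For $\beta>0$, let both controllers quantize their observations to $(10r/\beta)\mathbb Z^m$. On $\mathcal G$,

$$\|Y-X_1\|_\infty<(1-\beta)5r/\beta+5r=5r/\beta,$$

so $U_2=X_1$. The error is always $\lesssim r/\beta+|Z|$. By (2), the cost is $\lesssim k^2r^2/\beta^2$.

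**Binning with $m+1$ colors.** Identify $\mathbb R^m$ with the hyperplane $H$ of zero-sum vectors in $\mathbb R^{m+1}$. The lattice $A_m^*$ is the orthogonal projection of $\mathbb Z^{m+1}$ onto $H$. It contains $A_m=\mathbb Z^{m+1}\cap H$ with index $m+1$ [12].

The projected coordinate vectors have squared length $m/(m+1)$. So on the Voronoi cell of the origin, every coordinate is at most $m/(2m+2)$ in absolute value. Distinct cells centered in the same coset of $A_m$ are therefore at least $1/(m+1)$ apart.

Scale the lattice so that this separation is $10\sqrt m\,r$. The first controller moves $X_0$ to the center of its cell and sends the coset. The second outputs the center of the cell of that coset nearest to $Y$. By convexity, $s(X_0)$ stays in the cell of $X_0$ for every $\beta$. Thus $U_2=X_1$ on $\mathcal G$, and the error is always $\lesssim r+|Z|$. By (2), the cost is $\lesssim k^2r^2$. ∎

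Zero-forcing and coarse quantization send no message. With Lemma 2, they show that the ordinary counterexample ($\beta=1$, $M=1$) has optimal cost $\asymp k^2\min\{\sigma,r\}^2$. This is our benchmark.

## V. The optimal cost at finite lengths

**Theorem 2.** *Let $M\ge2$. If $\sigma\le r$, then $J_{\rm opt}\asymp k^2\sigma^2$. If $\sigma\ge r$, put*

$$N=\min\{\sigma/r,\ \beta^{-2/3},\ 1/k\}.$$

*(a) If $M\ge4$ or $M>m$, then $J_{\rm opt}\asymp k^2r^2$.*

*(b) If $M=3\le m$, then $J_{\rm opt}\asymp k^2r^2\ln(eN)$.*

*(c) If $M=2\le m$, then*

$$k^2N\ln\frac{e}{kN}\ \lesssim\ J_{\rm opt}\ \lesssim\ \min\{k^2r^2N,\ kr\}.$$

The ratio of the two expressions in (c) is at most $1/(1-\theta)$ when $N\le k^{-\theta}$ with $0\le\theta<1$. It is always at most $\ln(e/k)$.

For $\beta=0$, $m\ge3$ and $\sigma\ge r/k$, the theorem gives the following orders for the optimal cost:

- With two messages, it lies between $k$ and $k\sqrt{\ln(e/k)}$.
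- With three messages, it is $k^2\ln^2(e/k)$.
- With four messages, it is $k^2\ln(e/k)$.

The case $\sigma\le r$ follows from Lemma 2 and zero-forcing, and the case $M>m$ is in Theorem 1. For the rest of the proof, $\sigma\ge r$ and $2\le M\le m$. In particular $N\ge1$.

### A. Lower bound

*Case 1: $M\ge4$.* This is Lemma 2.

*Case 2: $M=3$.* We apply Lemma 3 at many scales. Take $\rho=r/4$, so that $K\lesssim k^{-1/4}$, and any integer $1\le n\le N^{1/8}$. Then $n\rho\le\sigma$. Taking expectations in (4), and using (1) and Chebyshev's inequality,

$$1\lesssim\frac{n^3\beta^2P}{r^2}+\frac{n^2k^{-1/4}\sqrt{\mathcal E}}{r}+n^2\Pr(|U_1|\ge nr/32). \tag{5}$$

Suppose that $J\le\delta k^2r^2\ln(eN)$ for a small constant $\delta=\delta(m)$, since otherwise we are done. Because $\beta^2\le N^{-3}$ and $k\le1/N$, the first two terms of (5) are

$$\lesssim\delta N^{-2}\ln(eN)+N^{-1/2}\sqrt{\delta\ln(eN)}\ \le\ \delta+\sqrt\delta .$$

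For small enough $\delta$ they can be absorbed. This leaves $\Pr(|U_1|\ge nr/32)\gtrsim n^{-2}$ for all $1\le n\le N^{1/8}$. Hence

$$P\ge\Big(\frac r{32}\Big)^2\sum_{n\ge1}(2n-1)\Pr(|U_1|\ge nr/32)\gtrsim r^2\sum_{n\le N^{1/8}}\frac1n\gtrsim r^2\ln(eN).$$

*Case 3: $M=2$.* Here we compare areas. Take

$$n=\lfloor N\rfloor,\qquad \rho^2=\tfrac14\ln\frac e{kN},\qquad t=\frac{n\rho}4 .$$

Then $n\rho\le\sigma$, $n^3\beta^2\le1$ and $K=\sqrt{e/(kN)}$.

Identify $\Gamma$ with a planar grid filling a square of side $n\rho$, and cut each small square along a diagonal. At a grid point, define $\tilde u(x)$ by projecting $u(x)$ onto the first two coordinates and then onto the disc of radius $t$ about the origin. Extend $\tilde u$ affinely over the $2n^2$ triangles, and put $\Phi(x)=x+\tilde u(x)$.

For $z$ in the concentric square of side $n\rho/2$, the continuous map $x\mapsto z-\tilde u(x)$ takes the large square into itself. By Brouwer's theorem it has a fixed point, so $z$ is in the image of $\Phi$. The images of the triangles therefore have total area at least $n^2\rho^2/4$.

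Fix a triangle, and let $\bar u$ and $\bar\epsilon$ be the maxima of $|u|$ and $\epsilon$ over its vertices. Every side of its image has length $\lesssim\min\{\rho+\bar u,\,t\}$. Two of its vertices, $x$ and $x'$, share a message. There are three possibilities.

- If $\beta\bar u>\rho$, we bound the area of the image by a constant times $t^2$.
- If $\beta\bar u\le\rho$ and $\bar u\le t$, then (3) gives $|\Phi(x)-\Phi(x')|\le2K\bar\epsilon$.
- If $\beta\bar u\le\rho$ and $\bar u>t$, we use that both projections are 1-Lipschitz. By (3), $|\Phi(x)-\Phi(x')|\le|x-x'|+|u(x)-u(x')|\le2K\bar\epsilon+3\rho$.

In all cases, the area of the image is

$$\lesssim t^2\,\mathbf 1\{\beta\bar u>\rho\}+\rho t\,\mathbf 1\{\bar u>t\}+K\bar\epsilon(\rho+\bar u)\ \lesssim\ \Big(n^2\beta^2+\frac1n\Big)\bar u^2+K\bar\epsilon(\rho+\bar u).$$

Sum over the triangles and take expectations. By (1) and Cauchy–Schwarz,

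$$\rho^2\lesssim\frac PN+K\rho\sqrt{\mathcal E}+K\sqrt{\mathcal EP}.$$

Write $k^2P+\mathcal E=\lambda k^2N\rho^2$. Substituting and dividing by $\rho^2$,

$$1\lesssim\lambda+\sqrt{ek\lambda}+\lambda\sqrt{ekN}\lesssim\lambda+\sqrt\lambda .$$

So $\lambda\gtrsim1$, which is the lower bound in (c).

### B. Upper bound

If $M>4$ we use only four messages, so assume $2\le M\le\min\{4,m\}$.

**From a coloring to a strategy.** A *partial coloring* gives each site of $\mathbb Z^m$ one of $M$ colors or leaves it *blank*. A *cluster* is a monochromatic connected component, where sites at $\ell_\infty$-distance one are adjacent. The *width* $D(i)$ is the largest number of values that a single coordinate takes on the cluster of $i$. At blank sites, $D=0$. Put

$$\ell=6m,\qquad b=10\ell^2r,\qquad T=\frac1{2\ell}\min\Big\{\beta^{-2/3},\frac1{kr}\Big\}.$$

The *block* of site $i$ is $b(i+[-\frac12,\frac12)^m)$. Let $I$ be the site whose block contains $X_0$.

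**Lemma 4.** *Take any partial coloring. Suppose that it has no blank sites, or that $\beta\ge(kr)^{3/2}$. Then, with $D=D(I)$,*

$$J_{\rm opt}\lesssim k^2r^2\Big(1+\mathbb E\big[D^2\mathbf 1\{D\le T\}\big]+\beta^{-2}\Pr(I\text{ is blank})\Big)+\Pr(D>T),$$

*where the term with $\beta^{-2}$ is omitted if there are no blank sites.*

*Proof.* We first reserve disjoint sets of observations $(w,y)$.

The *territory* of a cluster consists of the pairs $(w,y)$ in which $w$ is its color and $y$ is at $\ell_\infty$-distance less than $b/\ell$ from its blocks. Blocks of different clusters of one color are at least $b$ apart, so territories are disjoint.

Cut each blank block into $(\ell-1)^m$ equal cubes, and keep the interiors of those that do not touch its boundary. Pair each with message $0$ and with message $1$, and call the resulting sets *slots*. Slots are at distance at least $b/(\ell-1)$ from all other blocks, so they avoid all territories. By Bernoulli's inequality, a blank block has $2(\ell-3)^m\ge\ell^m$ slots. We can therefore cut the same block into $\ell^m$ equal cubical *pieces* and give each piece its own slot.

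The first controller acts as follows.

- In a cluster of width at most $T$, it sends the color and moves the state to a fixed target, the center of one block of the cluster. Here $\|U_1\|_\infty\le bD$.
- In a wider cluster, it sends the color and applies no input.
- In a piece with center $a$ whose slot has center $a'$, it sends the slot's message and moves the state to the target $a+(a'-a)/\beta$. Here $\|U_1\|_\infty\le2b/\beta$.

If $(W,Y)$ lies in an assigned slot, or in the territory of a cluster of width at most $T$, the second controller outputs the corresponding target. Otherwise it outputs $Y$.

Suppose $\mathcal G$ occurs, so that $\|Z\|_\infty<b/(2\ell^2)$. In a cluster, $\beta T\le1/(2\ell)$ gives $\|Y-X_0\|_\infty<b/\ell$, so the observation is in the correct territory. In a piece, $s(X_0)=a'+(1-\beta)(X_0-a)$, and so

$$\|Y-a'\|_\infty<\frac b{2\ell}+\frac b{2\ell^2}<\frac b{2(\ell-1)} .$$

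The observation is then in the correct slot. Thus on $\mathcal G$ the error is zero, except in clusters wider than $T$, where it is $|Z|$. These contribute $\lesssim\Pr(D>T)$.

Finally, $|U_1|$ and $|U_2-Y|$ are always $\lesssim rk^{-2}$. For pieces and slots, this uses $\beta\ge(kr)^{3/2}$. The error is therefore always $\lesssim rk^{-2}+|Z|$, and (2) bounds the contribution of $\mathcal G^c$. ∎

Blank blocks use the two channels together. The two messages double the available observation space, and the weak implicit channel spreads the pieces out in it.

**A multiscale coloring.** Let $\nu(n)$ be the exponent of $2$ in $n$. Define an even function $h:\mathbb Z\to\{0,1,\dots\}$ by placing *peaks* end to end, starting from $h(0)=0$. The $n$th peak climbs in unit steps to height $1+\nu(n)$ and descends in unit steps to zero. The first values are

$$0,1,0,1,2,1,0,1,0,1,2,3,2,1,0,\dots$$

Put $S=\sigma/r\ge1$, and let $I_1$ be the first coordinate of $I$.

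**Lemma 5.** *For every integer $j\ge0$, an interval of integers on which $h\le j$ has at most $2^{j+4}$ points. Moreover,*

$$p_j:=\Pr(h(I_1)\ge j)\lesssim2^{-j}\min\{1,S^24^{-j}\}.$$

*Proof.* See the Appendix. ∎

For a site $i$, let $h_1\ge\dots\ge h_m$ be the heights $h(i_1),\dots,h(i_m)$ in decreasing order. *Color $i$ with the least residue modulo $M$ that is missed by $h_1,\dots,h_{M-1}$.* Then fix a cutoff $j_0\in\mathbb Z\cup\{\infty\}$, and make $i$ blank if $h_M>j_0$.

Coloring by a missed residue is a classical device in dimension theory (compare [13]). Applied to the $m$ coordinates, it needs $m+1$ colors. We apply it to the $M-1$ largest heights, and these confine all the coordinates.

**Lemma 6.** *Every site that is not blank satisfies $D\le2^{13+\min\{h_{M-1},\,j_0\}}$.*

*Proof.* Fix the site. Let $c$ be its color, and let $a\ge0$ be its value of $\min\{h_{M-1},j_0\}$.

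Each ordered height changes by at most one between adjacent sites. For $q\le M-1$, the height $h_q$ avoids the residue $c$ throughout the cluster. It therefore stays in a fixed interval $V_q$ of $M-1$ consecutive integers.

Consider any of the remaining heights at a site of the cluster. It is at most $j_0$, and at most that site's value of $h_{M-1}$. If it exceeds $a$, then $a<j_0$, so $a\in V_{M-1}$. The height then lies between two elements of $V_{M-1}$, and belongs to $V_{M-1}$ too. Thus all heights on the cluster lie in

$$\mathcal H=\{0,\dots,a\}\cup V_1\cup\dots\cup V_{M-1},$$

a set with at most $a+1+(M-1)^2\le a+10$ elements.

The values taken by one coordinate on the cluster form an interval $\mathcal I$ of integers, and $h(\mathcal I)$ is an interval contained in $\mathcal H$. If $0\in h(\mathcal I)$, then $h\le a+9$ on $\mathcal I$, and Lemma 5 bounds the size of $\mathcal I$ by $2^{a+13}$. Otherwise $\mathcal I$ lies within a single peak, where each height occurs at most twice. Its size is then at most $2(a+10)$. ∎

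**The cost of the coloring.** For $x\ge1$, put $F_2(x)=x$, $F_3(x)=\ln(ex)$ and $F_4(x)=1$. Evaluate the ordered heights at $I$. The coordinates of $I$ are independent, so $\Pr(h_q\ge j)\le\binom mq p_j^{\,q}$. Lemma 5 then gives, for every $x\ge1$,

$$\mathbb E\min\{2^{h_{M-1}},x\}^2\lesssim\sum_{j\ge0:\ 2^j\le x}2^{(3-M)j}\min\{1,S^24^{-j}\}\lesssim F_M(\min\{x,S\}). \tag{6}$$

*Case 1: $\beta<(kr)^{3/2}$.* Take $j_0=\infty$ and $x=1/(kr)\asymp T$. There are no blank sites, and $\Pr(D>T)\le T^{-2}\,\mathbb E\min\{D,T\}^2$. Lemmas 4 and 6, with (6), give

$$J_{\rm opt}\lesssim k^2r^2F_M(\min\{x,S\}).$$

*Case 2: $\beta\ge(kr)^{3/2}$.* Take $x=\beta^{-2/3}\asymp T$, and let $j_0$ be the largest integer with $2^{13+j_0}\le T$. By Lemma 6, no cluster is wider than $T$. By (6), $\mathbb ED^2\lesssim F_M(\min\{x,S\})$.

It remains to bound the cost of blank sites. If $j_0<0$, then $\beta^{-2}\lesssim1$. Otherwise, since $2^{j_0}\asymp x$,

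$$\beta^{-2}\Pr(I\text{ is blank})\lesssim x^3p_{j_0}^M\lesssim x^{3-M}\min\{1,S^2/x^2\}\lesssim F_M(\min\{x,S\}).$$

In both cases, Lemma 4 yields

$$J_{\rm opt}\lesssim k^2r^2\,F_M\big(\min\{N,\,1/(kr)\}\big).$$

This gives the upper bounds in (a), (b) and (c), and completes the proof of Theorem 2. ∎

## VI. Discussions and conclusions

The results of [2] concern $\beta=1$ and are not contradicted here. Our results show how far they extend. At a fixed length $m$ and with $M\ge2$ messages, lattice binning is approximately optimal uniformly in $\beta$ exactly when $M\ge m+1$. The cost of the ordinary counterexample is attainable within a constant factor, uniformly in $\beta$, exactly when $M\ge\min\{4,m+1\}$.

Between these thresholds, the loss from using a lattice can be polynomial. For $4\le M\le m$, $\beta=0$ and $\sigma\ge r/k$, lattice strategies cost $\gtrsim k^{2-1/M}$, while the optimum is $\asymp k^2\ln(e/k)$.

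The assumption $k\le1$ excludes only an easy case. The optimal cost is nondecreasing in $k$, so for $k\ge1$, Lemma 2 at $k=1$ and the zero-input strategy with linear estimation give $J_{\rm opt}\asymp\min\{\sigma^2,1\}$.

Two questions remain open. For $M=2\le m$, we have not determined the logarithmic factor in the cost when $N$ is close to $1/k$. Also, our constants depend on $m$, and we do not know the smallest factor by which a two-bit channel can approach the benchmark as $m$ grows.

## Appendix: Proof of Lemma 5

The first $n$ peaks have total length $2n+2\nu(n!)\le4n$. A peak is higher than $j$ exactly when its index is a multiple of $2^j$. Between two successive such peaks on one side of the origin lies a copy of the first $2^j-1$ peaks. Across the origin there are two copies. An interval on which $h\le j$ can extend at most $j$ steps into each of the two bounding peaks. It therefore has at most $8\cdot2^j+2j+1\le2^{j+4}$ points.

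The bound on $p_0$ is trivial, so let $j\ge1$. A peak of height $j+l$ has $2l+1$ points with $h\ge j$, and its index is a multiple of $2^{j+l-1}$. The integers $1,\dots,\tau$ lie within the first $\tau$ peaks. The number of them with $h\ge j$ is thus at most

$$\sum_{l\ge0}(2l+1)\Big\lfloor\frac{\tau}{2^{j+l-1}}\Big\rfloor\le12\,\tau\,2^{-j}\,\mathbf 1\{\tau\ge2^{j-1}\}.$$

The law of $I_1$ is symmetric and unimodal. It is therefore a mixture of uniform laws on $\{-\tau,\dots,\tau\}$ for a random integer $\tau\ge0$. Hence

$$p_j\le12\cdot2^{-j}\Pr(\tau\ge2^{j-1}).$$

Rounding to the nearest integer at most doubles an absolute value, so $\mathbb E\tau^2\le3\,\mathbb EI_1^2\le12\sigma^2/b^2\lesssim S^2$. Chebyshev's inequality completes the proof. ∎
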